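# Using Multiple Outcomes to Recover Most Standard Errors without a Shared Correlation Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $d$ outcomes are regressed on one treatment, and that each of $n$ units is dependent on at most $s$ units whose identities are unknown. Existing corrections based on multiple outcomes assume that all outcomes have the same cross-sectional correlation. This paper removes that assumption. We require bounded data, a treatment that is mean independent of the errors, a bound $\kappa$ on the eigenvalues of the error covariance across outcomes, and a sufficiently large $n$. A linear program then estimates the $d$ separate score variances with root-mean-square error of order $s(\kappa\log(nd)/d)^{1/4}$. A larger program has error of order $s\delta$ for all but $2\kappa\log^3(nd)/\delta^4$ outcomes. Both bounds are optimal up to logarithms. When these errors are small relative to the variances, the usual confidence intervals are asymptotically exact for most outcomes. Under these assumptions alone, no method is uniformly consistent for the variance of one prespecified outcome.

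## 1. Introduction

Clustered and spatial standard errors require the researcher to say which observations are dependent, by supplying a partition or a distance (Liang and Zeger, 1986; Conley, 1999). DellaVigna, Imbens, Kim and Ritzwoller (2025), hereafter DIKR, propose to learn this information from other outcomes measured on the same units. Their Thresholding Multiple Outcomes (TMO) estimator lets two units covary when their residuals are highly correlated across outcomes. It is justified by *proportionality*: every outcome has the same cross-sectional correlation matrix. Their theory concerns the variance of a sample mean of Gaussian data.

Proportionality is restrictive, as DIKR acknowledge. It forces dependence to inflate the variance of every outcome's coefficient by the same factor. Yet a given pair of counties might have positively correlated incomes, negatively correlated retail sales, and unrelated pollution levels. One would expect that, once each outcome has its own correlation matrix, collecting more outcomes adds unknowns as quickly as it adds information.

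This paper shows otherwise. If each unit is dependent on at most $s$ units, then there are at most $ns$ dependent pairs, and every outcome must draw its covariances from these pairs. This restriction makes it possible to recover the sampling variances of nearly all outcomes, separately and without locating the dependent pairs.

Section 2 gives an example in which no rule that screens pairs of units one at a time can detect the dependence. Section 3 states the assumptions and the method. The data must be bounded, the treatment must be mean independent of the errors, and the error covariance across outcomes must have eigenvalues at most a known $\kappa\ge1$, with $sd\log(nd)\le\kappa n$. The method first estimates many weighted averages of the unknown variances. It then solves a linear program for a sandwich estimator that agrees with all of them.

Section 4 gives four results. The first three use the assumptions above. The targets are the variances of the normalized scores, which lie in $[0,s]$.

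1. If $d\ge\kappa\log(nd)$, a program of polynomial size has root-mean-square error $O(s(\kappa\log(nd)/d)^{1/4})$ across outcomes.
2. If $n\ge s\log^6(nd)/\delta^6$, a larger program has error $O(s\delta)$ for all but $2\kappa\log^3(nd)/\delta^4$ outcomes. For fixed $s$, $\kappa$ and $\delta$, there can be order $n/\log n$ outcomes and only order $\log^3 n$ failures.
3. If these errors are small relative to the variances, the normal confidence intervals are asymptotically exact for most outcomes. With the larger program, this holds for any outcome that is exchangeable with sufficiently many others. The researcher need not know which ones.
4. No estimator improves either bound by more than logarithmic factors. Without an added condition such as exchangeability, none is uniformly consistent for a prespecified outcome.

Section 5 discusses limitations. Proofs are in Appendices A and B.

### Related Literature

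The closest work is DIKR, from which we take the problem and the idea of thresholding covariances computed across outcomes. Bai, Choi and Liao (2024) threshold covariances computed over the periods of a panel. Chen and Liu (2018) and Hornstein et al. (2019) study related problems for matrix-variate data with a Kronecker covariance. In each case, the columns of the data provide repeated measurements of one cross-sectional covariance structure. Here, each column has its own.

A second literature uses a single outcome and leaves the dependence unknown. Song (2016) and Leung (2022) obtain valid tests at the cost of a slower rate of convergence. Sävje, Aronow and Hudgens (2021) inflate a conventional variance estimator by a measure of the amount of dependence. Our intervals have, for most outcomes, the asymptotic length that would be available if the dependence were known.

Design-based analyses derive standard errors from knowledge of how treatment was assigned (Barrios et al., 2012; Abadie et al., 2023; Klosin and Roth, 2026). With constant effects and many outcomes, our results cover sparse designs whose clusters are unobserved. Averaging coverage over many parameters is familiar from empirical Bayes inference (Armstrong, Kolesár and Plagborg-Møller, 2022). We control the average *absolute* coverage error, so overcoverage cannot offset undercoverage.

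Finally, the method adapts an observation from data privacy. Dinur and Nissim (2003) show that approximate answers to enough aggregate queries reveal most entries of a database. In our setting the database is the vector of sampling variances. The new step is to answer such queries from regression residuals, under unknown dependence, accurately enough to reach the optimal rate.

## 2. Pairwise Screening Can Miss All of the Dependence

Suppose that units are matched in unobserved pairs, which are mutually independent. Partners share a treatment, which is a fair random sign. The errors are fair signs, independent of the treatment and across outcomes. In outcome $j$, the errors of partners have correlation $r_j\in\{-1/2,1/2\}$. The variance of the $j$th score is therefore $1+r_j$ times its value under independence.

Draw the $r_j$ independently with equal probabilities. Averaged over this draw, the error vectors $(\varepsilon_i,\varepsilon_{i'})$ of two distinct units are uniform on $\{-1,1\}^{2d}$, whether or not the units are partners. Any rule that judges a pair by its two error vectors thus retains partners and non-partners with the same probability. This includes a threshold on their correlation, even if the true errors are observed and $d$ is arbitrarily large.

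The information is nevertheless present. If outcome $j$ receives weight $\operatorname{sign}(r_j)/d$, the weighted covariance is close to $1/2$ for partners and close to zero otherwise. These weights are unknown, but the coordinatewise product of any two partners' errors has the correct sign in about three quarters of the outcomes. The $n^2$ products of pairs of error vectors therefore include useful weightings. The method below tries all of them.

## 3. Reconstructing Variances from Multiple Outcomes

### 3.1 Problem

We observe a scalar treatment $W_i$ and an outcome vector $Y_i\in\mathbb R^d$ satisfying

$$Y_i=\alpha+\tau W_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where $\alpha,\tau\in\mathbb R^d$ are unrestricted. Let $P_i$ be the law of $Z_i=(W_i,\varepsilon_i)$, and let $\bar P=n^{-1}\sum_iP_i$ be the pooled law. We write $\bar Pf$ for the integral of $f$.

Put $\tilde W_i=W_i-\bar W$ and $\hat q=n^{-1}\sum_i\tilde W_i^2$, where $\bar W$ is the sample mean. The method uses the treatment only through $\tilde W_i$, so we normalize $\bar PW=0$. Let $\hat\tau$ and $\hat\varepsilon_i$ be the least squares slopes and residuals. The target is $V=(V_1,\dots,V_d)$, where

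$$V_j=\operatorname{Var}\Big(n^{-1/2}\sum_{i=1}^nW_i\varepsilon_{ij}\Big).$$

The corresponding standard error of $\hat\tau_j$ is $\hat q^{-1}\sqrt{V_j/n}$. Throughout, $\ell=\log(nd)$, and $x\circ y$ denotes the coordinatewise product.

### 3.2 Sparsity and Exogeneity

**Assumption 1 (Sparsity).** There is a symmetric, reflexive relation $\sim$ on the units, under which each unit is related to at most $s$ units. The collections $(Z_i)_{i\in A}$ and $(Z_i)_{i\in B}$ are independent whenever no member of $A$ is related to a member of $B$.

The researcher knows neither the relation nor $s$. The joint law of related units may differ arbitrarily across pairs and across outcomes.

**Assumption 2 (Exogeneity).** It holds that $\bar P\varepsilon=0$, that $\mathbb E[W_i\varepsilon_i]=0$ for every $i$, and that $\bar P[Wf(\varepsilon)]=0$ for every bounded measurable $f$.

These assumptions cover two standard settings.

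- *Model-based.* The treatments are fixed. The error vectors are sparsely dependent and have a common marginal law with mean zero. This is the regression setting of DIKR with identically distributed errors, but without proportionality or Gaussianity.
- *Design-based.* The untreated outcomes are arbitrary fixed numbers, and effects are constant across units. The treatments are sparsely dependent and have a common mean, as under independent assignment of unobserved clusters. The spatial pattern of the outcomes need not be sparse.

Assumption 2 is stronger than a zero correlation. In general, it excludes heterogeneous effects and error variances that change with the treatment.

### 3.3 Boundedness and Diversity

**Assumption 3 (Boundedness).** It holds that $|W_i|\le1$, $\|\varepsilon_i\|_\infty\le1$, and $q=\bar PW^2\ge q_0$ for a constant $q_0>0$.

**Assumption 4 (Diversity).** For a known $\kappa\ge1$, it holds that $\bar P[\varepsilon\varepsilon^\top]\preceq\kappa I_d$ and $sd\ell\le\kappa n$.

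The ratio $d/\kappa$ is an effective number of outcomes. It prevents copies of one outcome from being counted separately. Assumptions 1–3 imply that $0\le V_j\le s$.

The letter $C$ denotes a constant that depends only on $q_0$, unless stated otherwise. We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$.

### 3.4 Queries

A *query* is a weight vector $\sigma\in\mathbb R^d$, and its true answer is $\langle\sigma,V\rangle$. Fix a threshold $\delta>0$ and define

$$\hat\lambda_{ii'}=\langle\sigma,\hat\varepsilon_i\circ\hat\varepsilon_{i'}\rangle,\qquad\psi(x)=\delta\tanh(x/\delta),\qquad\omega_i=\frac{\tilde W_i^2}{n\hat q}.$$

Let $\hat c\in\mathbb R^n$ solve the linear equations

$$\sum_{i'=1}^n\omega_{i'}\,\psi'(\hat\lambda_{ii'})\,(\hat c_i+\hat c_{i'})=1,\qquad i=1,\dots,n.\tag{1}$$

The estimated answer is

$$\hat F(\sigma)=\frac1n\sum_{i,i'=1}^n\tilde W_i\tilde W_{i'}\Big\{\hat\lambda_{ii'}-(\hat c_i+\hat c_{i'})\psi(\hat\lambda_{ii'})\Big\}.\tag{2}$$

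If each $\hat c_i$ were $1/2$, the term in braces would be a smooth soft-thresholding of $\hat\lambda_{ii'}$. Equation (1) adjusts this term so that its derivative has weighted average zero in every row. This is a form of Neyman orthogonalization. It removes the first-order effect of using residuals in place of errors.

The system (1) has a unique solution whenever $\hat q>0$. If $y$ solves its homogeneous version, then multiplying row $i$ by $\omega_iy_i$ and summing gives $\sum_{i,i'}\omega_i\omega_{i'}\psi'(\hat\lambda_{ii'})(y_i+y_{i'})^2=0$. Hence $y_i=0$ whenever $\omega_i>0$, and the equations then give $y=0$.

### 3.5 Reconstruction

Let $\hat v_{ii'}=\hat\varepsilon_i\circ\hat\varepsilon_{i'}$. For an array $\theta\in\mathbb R^{n\times n}$, define $V(\theta)=\sum_{i,i'}\theta_{ii'}\hat v_{ii'}$ and $\|\theta\|_1=\sum_{i,i'}|\theta_{ii'}|$. Clustered and spatial variance estimators take this form, with a known array $\theta$.

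> **Algorithm 1: Reconstruction**
>
> **Input:** the data, a threshold $\delta$, and a finite list of queries $\hat{\mathcal Q}$.
>
> 1. Compute $\hat F(\sigma)$ for each $\sigma\in\hat{\mathcal Q}$.
> 2. Let $\hat\theta$ minimize
> $$J(\theta)=\|\theta\|_1+\delta^{-1}\max_{\sigma\in\hat{\mathcal Q}}\big|\hat F(\sigma)-\langle\sigma,V(\theta)\rangle\big|.$$
> Break ties by choosing the minimizer with the smallest Euclidean norm.
>
> **Return** $\hat V=V(\hat\theta)$. If $\hat q=0$, return $\hat V=0$.

**Remark 1.** Minimizing $J$ is a linear program. It is a version of the Dantzig selector (Candès and Tao, 2007). Treating the size of the constraint as a variable, in the spirit of Gautier and Tsybakov (2011), removes the need to know $s$. ∎

## 4. Accuracy, Coverage, and Optimality

### 4.1 Query Accuracy

The first result shows that (2) answers a long list of data-dependent queries simultaneously. It uses two parameters. Roughly, $L$ is the logarithm of the length of the list, and $D$ is the effective number of outcomes in each query. We require that

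$$\ell\le L\le D,\qquad sDL\le n,\qquad\delta=\sqrt{L/D}.\tag{3}$$

Define $\rho=\sqrt{sL/n}$ and the norm $\|y\|_*=\max\{\|y\|_1,\sqrt{\kappa D}\,\|y\|_2\}$.

**Lemma 1 (Query Accuracy).** *Suppose that Assumptions 1–4 and (3) hold, and fix $C_0\ge1$. Let $\mathcal Q$ be a list of at most $e^{C_0L}$ random vectors $\sigma$ with $\|\sigma\|_*\le1$. Suppose that each is a function of the variables $Z_i$ for a nonrandom set of at most $C_0L$ units. With probability at least $1-C/(nd)$,*

$$\big|\hat F(\hat\sigma)-\langle\hat\sigma,V\rangle\big|\le Cs\delta$$

*for every $\hat\sigma$ such that $\|\hat\sigma-\sigma\|_*\le C_0\rho$ for some $\sigma\in\mathcal Q$. Here $C$ depends on $q_0$ and $C_0$.*

**Remark 2.** If $\kappa\ell\le d$, the single query $\sigma=(1/d,\dots,1/d)$ estimates the average of the $V_j$ with error $O(s\sqrt{\kappa\ell/d})$. In the homoskedastic proportional model of DIKR, all $V_j$ equal this average. For bounded $\kappa$ and $d\le n$, this is the order of their worst-case bound on the thresholding bias for a Gaussian mean. ∎

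### 4.2 Average Error

**Theorem 1 (Average Error).** *Suppose that Assumptions 1–4 hold and that $\kappa\ell\le d$. Run Algorithm 1 with $\delta=\sqrt{\kappa\ell/d}$ and the $n^2$ queries $\hat v_{ii'}/d$. With probability at least $1-C/(nd)$,*

$$\frac1d\sum_{j=1}^d(\hat V_j-V_j)^2\le Cs^2\sqrt{\frac{\kappa\log(nd)}{d}}.$$

The program has $O(n^2)$ variables and constraints.

### 4.3 The Number of Failures

Theorem 1 allows roughly $\sqrt d$ outcomes to have large errors. A longer list of queries reduces this number to a power of a logarithm. The additional queries concentrate on small groups of outcomes.

Given $\delta\in(0,1]$, put

$$k=\lceil\kappa\ell^3/\delta^4\rceil,\qquad m=\lceil4\ell/\delta^2\rceil,\qquad\beta=\ell/\delta.$$

For $y\in\mathbb R^d$, let $y_{(k)}$ be its $k$th largest coordinate. Let $\mathsf S(y)$ be the probability vector with

$$\mathsf S(y)_j\propto\exp\{-\beta\,(y_{(k)}-y_j)_+\}.$$

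Consider the list

$$\hat{\mathcal Q}_\delta=\Big\{\mathsf S\Big(\frac1m\sum_{t=1}^m\xi_t\,\hat v_{i_ti'_t}\Big):\ \xi_t\in\{-1,0,1\},\ 1\le i_t,i_t'\le n\Big\}.$$

**Theorem 2 (Few Failures).** *Suppose that Assumptions 1–4 hold, that $\delta\in(0,1]$, that $k\le d$, and that $s\ell^6\le n\delta^6$. Run Algorithm 1 with threshold $\delta$ and list $\hat{\mathcal Q}_\delta$. With probability at least $1-C/(nd)$,*

$$\#\big\{j:|\hat V_j-V_j|>Cs\delta\big\}\le\frac{2\kappa\log^3(nd)}{\delta^4}.$$

The list has at most $(3n^2)^m$ members, so the program has quasi-polynomial size for fixed $\delta$. If $k>d$, the displayed bound holds for every estimator.

### 4.4 Coverage

Fix a critical value $z>0$. Define the intervals and their coverage errors by

$$I_j=\hat\tau_j\pm\frac z{\hat q}\sqrt{\frac{\max\{\hat V_j,0\}}n},\qquad e_j=\big|P\{\tau_j\in I_j\}-(2\Phi(z)-1)\big|,$$

with $I_j=\mathbb R$ if $\hat q=0$. For a set $\mathcal J$ of outcomes, let $M(\mathcal J)=s/\min_{j\in\mathcal J}V_j$.

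**Theorem 3 (Exact Coverage).** *Consider a sequence of problems with $n\to\infty$ and $q_0$ fixed.*

**(i)** *Under the conditions of Theorem 1, and with its estimator, if $M(\{1,\dots,d\})\,(\kappa\ell/d)^{1/4}\to0$, then $d^{-1}\sum_je_j\to0$.*

**(ii)** *Under the conditions of Theorem 2, and with its estimator, let $\mathcal J$ be a sequence of nonrandom sets such that $M(\mathcal J)\delta\to0$ and $|\mathcal J|\delta^4/(\kappa\ell^3)\to\infty$. Then $|\mathcal J|^{-1}\sum_{j\in\mathcal J}e_j\to0$. If, in addition, the law of $(Z_1,\dots,Z_n)$ is invariant to permutations of the outcomes in $\mathcal J$, then $\max_{j\in\mathcal J}e_j\to0$.*

**Remark 3.** Part (ii) bears on the choice of auxiliary outcomes, which affects TMO in the applications of DIKR. Suppose that the outcome of interest is exchangeable with a group of others, and that $\kappa$ and $M(\mathcal J)$ are bounded. For a suitable $\delta$, any group whose size grows faster than $\log^3(nd)$ suffices, subject to the sample size condition of Theorem 2. The algorithm is not told which outcomes form the group. The remaining outcomes can be far more numerous and can have unrelated correlations. ∎

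**Remark 4.** When dependence inflates the variances in proportion to $s$, the ratio $M$ is bounded. Part (i) then requires only that $d/\kappa$ grow faster than $\ell$, whatever the value of $s$ permitted by Assumption 4. When the variances are of order one, it requires that $d/\kappa$ grow faster than $s^4\ell$. ∎

### 4.5 Lower Bounds

Let $\mathcal P$ be the class of laws that satisfy Assumptions 1–3 with $q_0=1$, together with $\bar P[\varepsilon\varepsilon^\top]\preceq\kappa I_d$.

**Theorem 4 (Minimax Lower Bounds).** *There are universal constants $c,x_0>0$ such that the following hold for all $2\le s\le n$, all $\kappa\ge1$, and every estimator $T=(T_1,\dots,T_d)$.*

**(i)** *If $x_0\le x\le d/\kappa$, then*

$$\sup_{P\in\mathcal P}P\Big\{\#\big\{j:|T_j-V_j|\ge cs(\log x/x)^{1/4}\big\}\ge c\kappa x\Big\}\ge\frac12.$$

**(ii)** *For each $j$, it holds that $\sup_{P\in\mathcal P}P\{|T_j-V_j|\ge s/48\}\ge1/4$.*

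*Both bounds hold even if $\alpha$ and $\tau$ are known and the treatments are independent of the errors.*

For $d/\kappa\ge x_0$, the choice $x=d/\kappa$ gives a lower bound of order $s^2\sqrt{\kappa\log(d/\kappa)/d}$ on the average squared error. Theorem 1 is thus optimal up to a logarithm. It is optimal up to a constant when $\log(nd)$ is of the same order as $\log(d/\kappa)$.

A choice of $x$ of order $\delta^{-4}$, where permitted, shows that order $\kappa/\delta^4$ outcomes can have errors of order $s\delta$. Theorem 2 is thus optimal up to the factor $\log^3(nd)$. Part (ii) shows that some exceptions must be allowed, however large $n$ and $d$ are.

## 5. Conclusion

Many outcomes can identify their own standard errors without sharing a correlation structure. Under sparse dependence and the other conditions of Section 3, accurate estimation is possible for all but a small set of outcomes, and we have determined the size of this set up to logarithms.

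The results are theoretical. The constants have not been optimized, and we make no claim about performance with a few dozen outcomes. Covariates and heterogeneous effects are not covered. Two further questions remain open. One is whether the guarantee of Theorem 2 can be obtained in polynomial time. The other is whether the requirement $s^4\ell$ in Remark 4 can be reduced, since our lower bounds use variances of order $s$.

## References

Abadie, A., Athey, S., Imbens, G. and Wooldridge, J. (2023). When should you adjust standard errors for clustering? *Quarterly Journal of Economics* 138.

Armstrong, T., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Bai, J., Choi, S. H. and Liao, Y. (2024). Standard errors for panel data models with unknown clusters. *Journal of Econometrics* 240.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* 131.

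Barrios, T., Diamond, R., Imbens, G. and Kolesár, M. (2012). Clustering, spatial correlations, and randomization inference. *Journal of the American Statistical Association* 107.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Annals of Statistics* 35.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Annals of Statistics* 46.

Conley, T. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

DellaVigna, S., Imbens, G., Kim, W. and Ritzwoller, D. (2025). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *Proceedings of PODS.*

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99.

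Gautier, E. and Tsybakov, A. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II.* arXiv:math/0003228.

Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *Journal of the American Statistical Association* 114.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Leung, M. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics* 37.

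Liang, K.-Y. and Zeger, S. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981.*

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8.

Sävje, F., Aronow, P. and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

## Appendix A. Proofs for Results Stated in the Main Text

Let $\mathbb P_n$ be the empirical law of the $Z_i$, and define

$$\bar\varepsilon=\mathbb P_n\varepsilon,\qquad\rho_0=\sqrt{s\ell/n},\qquad v_{ii'}=\varepsilon_i\circ\varepsilon_{i'},\qquad\tilde V=\frac1n\sum_{i\sim i'}W_iW_{i'}v_{ii'}.$$

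Sums over pairs are over ordered pairs. A probability bound of $1-C/(nd)$ is vacuous when $nd\le C$, so in proving the upper bounds we assume that $\ell$ exceeds a large constant. Condition (3) gives

$$\rho_0\le\rho\le D^{-1/2}\le\min\{\delta,L^{-1/2}\},\qquad D\delta=\sqrt{DL},\qquad\frac{n\rho^2}{\sqrt{DL}}=s\delta.\tag{A.1}$$

For a function $H$ of two units, define its centered version

$$H^\circ_{ii'}(z,z')=H(z,z')-P_iH(\cdot,z')-P_{i'}H(z,\cdot)+(P_i\otimes P_{i'})H.$$

### A.1 Proof of Lemma 1

We use two lemmas, which are proved in Appendix B.

**Lemma A.1 (Concentration).** *Suppose that Assumptions 1–3 hold. Let $K\ge1$, $L\ge2$ and $\rho=\sqrt{sL/n}$. The functions $f$ and $h$ below may depend on $(Z_i)_{i\in\mathcal A}$, where $\mathcal A$ is nonrandom and $|\mathcal A|\le KL$. Each conclusion holds outside an event of probability $e^{-KL}$, with constants that depend on $K$.*

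**(i)** *If $|f|\le K$ and $\bar Pf^2\le Kv^2$, then $|\mathbb P_nf-\bar Pf|\lesssim\rho v+\rho^2$.*

**(ii)** *Let $\rho\le v\le L^{-1/2}$. Let $h$ be a symmetric function of $x,x'\in[-1,1]^d$ that satisfies*

$$|h|\le K,\qquad\sup_x\mu\,h(x,\varepsilon)^2\le Kv^2,\qquad\sup_x\mu\,|h(x,\varepsilon)|\le Kv/\sqrt L\tag{A.2}$$

*for $\mu=\bar P$. Put $H(z,z')=ww'h(x,x')$, where $z=(w,x)$ and $z'=(w',x')$. Whenever (A.2) also holds for $\mu=\mathbb P_n$,*

$$\frac1n\sum_{i,i'}\tilde W_i\tilde W_{i'}h(\varepsilon_i,\varepsilon_{i'})=\frac1n\sum_{i\sim i'}H^\circ_{ii'}(Z_i,Z_{i'})+O(s\sqrt L\,v).$$

**Lemma A.2 (Sample Moments).** *Suppose that Assumptions 1–4 hold and that $\rho_0\le1$. There is an event $\mathcal E$, of probability at least $1-C/(nd)$, on which*

$$\|\mathbb P_n\varepsilon\varepsilon^\top\|_{\rm op}\lesssim\kappa,\qquad|\bar W|+|\hat q-q|+\|\bar\varepsilon\|_\infty+\|\mathbb P_nW\varepsilon\|_\infty\lesssim\rho_0,\qquad\|\tilde V-V\|_\infty\lesssim s\rho_0.$$

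We work on $\mathcal E$. Then $\hat q\ge q_0/2$ and $\omega_i\lesssim1/n$. With $u=\hat\tau-\tau$, we have

$$\hat\varepsilon_i=\varepsilon_i-r_i,\qquad r_i=\bar\varepsilon+\tilde W_iu,\qquad\|\bar\varepsilon\|_\infty+\|u\|_\infty\lesssim\rho_0.\tag{A.3}$$

Residuals are projections of errors, so $\sum_i\hat\varepsilon_i\hat\varepsilon_i^\top\preceq\sum_i\varepsilon_i\varepsilon_i^\top$. Hence, for every $y\in\mathbb R^d$,

$$\bar P\langle y,\varepsilon\rangle^2+\frac1n\sum_i\langle y,\varepsilon_i\rangle^2+\frac1n\sum_i\langle y,\hat\varepsilon_i\rangle^2\lesssim\frac{\|y\|_*^2}D.\tag{A.4}$$

We combine this bound with $\|y\circ x\|_*\le\|y\|_*\|x\|_\infty$.

**Step 1: Population weights.** Fix $\sigma\in\mathcal Q$ and let $\lambda(x,x')=\langle\sigma,x\circ x'\rangle$. We have

$$0\le1-\psi'(t)\le\min\{1,t^2/\delta^2\},\quad|\psi''|\le1/\delta,\quad|\psi(t)|\le\min\{|t|,\delta\},\quad|t-\psi(t)|\le t^2/\delta.$$

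Thus, by (A.4), the function $B=1-\psi'(\lambda)$ satisfies $\sup_x\mu B(x,\varepsilon)\lesssim1/(D\delta^2)=1/L$ for $\mu\in\{\bar P,\mathbb P_n\}$. Consider the population version of (1),

$$q^{-1}\bar P\big[W^2\psi'(\lambda(x,\varepsilon))\{c(x)+c(\varepsilon)\}\big]=1,\qquad x\in[-1,1]^d.\tag{A.5}$$

If $\psi'$ is replaced by one, the operator on the left becomes $c\mapsto c+q^{-1}\bar P[W^2c]$. This operator maps $1/2$ to $1$, and its inverse has norm at most $3/2$ on bounded functions. The actual operator differs from it by $O(1/L)$ in norm. A Neumann series therefore gives a solution of (A.5), determined by $\sigma$ and $\bar P$, with $\|c-1/2\|_\infty\lesssim1/L$.

Define

$$a(x,x')=\{c(x)+c(x')\}\psi'(\lambda)-1,\qquad g(x,x')=\lambda-\{c(x)+c(x')\}\psi(\lambda).$$

The preceding bounds give

$$|a|\lesssim B+1/L,\qquad|g-\lambda|\lesssim\delta,\qquad|g|\lesssim\min\{|\lambda|,\ \lambda^2/\delta+|\lambda|/L\}.$$

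By (A.1) and (A.4), the function $g$ satisfies (A.2) with $v=D^{-1/2}$, and each function $a(x,x')x_jx_j'$ satisfies it with $v=L^{-1/2}$. Both statements hold for $\bar P$ and, on $\mathcal E$, for $\mathbb P_n$.

**Step 2: Stochastic bounds.** Subscripts denote evaluation at the true errors, as in $a_{ii'}=a(\varepsilon_i,\varepsilon_{i'})$ and $c_i=c(\varepsilon_i)$. Since $\mathbb E[W_i\varepsilon_i]=0$, centering leaves the function $ww'\lambda(x,x')$ unchanged. There are at most $ns$ related pairs, and $|g-\lambda|\lesssim\delta$. Lemma A.1(ii) thus gives

$$\frac1n\sum_{i,i'}\tilde W_i\tilde W_{i'}g_{ii'}=\langle\sigma,\tilde V\rangle+O(s\delta),\qquad\max_j\Big|\frac1n\sum_{i,i'}\tilde W_i\tilde W_{i'}a_{ii'}\varepsilon_{ij}\varepsilon_{i'j}\Big|\lesssim s.\tag{A.6}$$

For each $x$, the functions $Wa(x,\varepsilon)$ and $W\psi(\lambda(x,\varepsilon))$ have mean zero under $\bar P$, by Assumption 2. So does $W^2a(x,\varepsilon)$, by (A.5). Apply Lemma A.1(i) with $x=\varepsilon_i$, adding unit $i$ to $\mathcal A$. For $t\in\{1,2\}$, this gives

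$$\max_i\Big|\frac1n\sum_{i'}\tilde W_{i'}^{\,t}a_{ii'}\Big|\lesssim\frac\rho{\sqrt L},\qquad\max_i\Big|\frac1n\sum_{i'}\tilde W_{i'}\psi(\lambda_{ii'})\Big|\lesssim\frac\rho{\sqrt D}.\tag{A.7}$$

Here, replacing $W$ by $\tilde W$ costs $O(\rho/L)$ in the first bound and $O(\rho/\sqrt D)$ in the second.

We have applied Lemma A.1 at most $3n+d+1$ times for each query. For a sufficiently large $K$, a union bound shows that $\mathcal E$, (A.6) and (A.7) hold for all $\sigma\in\mathcal Q$ with probability at least $1-C/(nd)$. The rest of the proof is deterministic.

**Step 3: Estimated weights.** Let $\|\hat\sigma-\sigma\|_*\le C_0\rho$, so that $\|\hat\sigma\|_*\lesssim1$. Compute $\hat\lambda$ and $\hat c$ from the query $\hat\sigma$. Then

$$\Delta_{ii'}:=\hat\lambda_{ii'}-\lambda_{ii'}=\langle\hat\sigma-\sigma,\varepsilon_i\circ\varepsilon_{i'}\rangle-\langle\hat\sigma,r_i\circ\varepsilon_{i'}\rangle-\langle\hat\sigma,\hat\varepsilon_i\circ r_{i'}\rangle.\tag{A.8}$$

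Applying (A.3) and (A.4) to each term gives

$$n^{-2}\sum_{i,i'}\Delta_{ii'}^2\lesssim\rho^2/D.\tag{A.9}$$

Write (1) as $\hat T\hat c=\mathbf 1$. By (A.4), the row and column averages of $1-\psi'(\hat\lambda_{ii'})$ are all $O(1/L)$. Hence $\hat T$ is within $O(1/L)$ of $I+\mathbf 1\omega^\top$ in operator norm. The latter matrix has inverse $I-\mathbf 1\omega^\top/2$, which has bounded norm. It follows that $\|\hat T^{-1}\|_{\rm op}\lesssim1$. Moreover,

$$(\hat Tc)_i-1=\sum_{i'}\omega_{i'}a_{ii'}+\sum_{i'}\omega_{i'}(c_i+c_{i'})\{\psi'(\hat\lambda_{ii'})-\psi'(\lambda_{ii'})\}.$$

The first sum is $O(\rho/\sqrt L)$, by (A.7). By (A.9), the root-mean-square of the second over $i$ is $O(\rho/(\delta\sqrt D))=O(\rho/\sqrt L)$. Therefore $n^{-1}\|\hat c-c\|_2^2\lesssim\rho^2/L$.

The normal equations give $\sum_{i,i'}\tilde W_i\tilde W_{i'}\hat\lambda_{ii'}=0$, so that

$$\hat F(\hat\sigma)=-2\sum_i\tilde W_i\hat c_i\Big[\frac1n\sum_{i'}\tilde W_{i'}\psi(\hat\lambda_{ii'})\Big].$$

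By (A.7) and (A.9), the bracket has root-mean-square $O(\rho/\sqrt D)$. By Cauchy–Schwarz, replacing $\hat c$ with $c$ in (2) therefore changes $\hat F(\hat\sigma)$ by $O(n\rho^2/\sqrt{DL})=O(s\delta)$.

**Step 4: Expansion.** Taylor's theorem gives

$$\hat\lambda_{ii'}-(c_i+c_{i'})\psi(\hat\lambda_{ii'})=g_{ii'}-a_{ii'}\Delta_{ii'}+O(\Delta_{ii'}^2/\delta).$$

By (A.1) and (A.9), the remainders contribute $O(n\rho^2/(D\delta))=O(s\delta)$. Thus (A.6) implies that

$$\hat F(\hat\sigma)=\langle\sigma,\tilde V\rangle-\frac1n\sum_{i,i'}\tilde W_i\tilde W_{i'}a_{ii'}\Delta_{ii'}+O(s\delta).$$

Substitute (A.8) into the double sum. By (A.6), its first term contributes $O(s\|\hat\sigma-\sigma\|_1)=O(s\delta)$. For its second term, use $r_i=\bar\varepsilon+\tilde W_iu$ and sum over $i$ first. By (A.7) and (A.4), the contribution is at most a constant times

$$\frac\rho{\sqrt L}\sum_{i'}\Big(|\langle\hat\sigma\circ\bar\varepsilon,\varepsilon_{i'}\rangle|+|\langle\hat\sigma\circ u,\varepsilon_{i'}\rangle|\Big)\lesssim\frac{n\rho^2}{\sqrt{DL}}=s\delta.$$

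The third term is bounded in the same way, by summing over $i'$ first and using the residual part of (A.4).

Finally, $\|\tilde V\|_\infty\le s$ and Lemma A.2 give $\langle\sigma,\tilde V\rangle=\langle\hat\sigma,V\rangle+O(s\rho)$. Since $\rho\le\delta$, the proof is complete. ∎

### A.2 Proof of Theorem 1

We first record a consequence of Lemma 1 for any list. Suppose that $\mathcal E$ holds, and that every $\hat\sigma\in\hat{\mathcal Q}$ satisfies $\|\hat\sigma\|_1\lesssim1$ and the bound of Lemma 1. Let $\theta^*_{ii'}=n^{-1}W_iW_{i'}\mathbb I\{i\sim i'\}$, so that $\|\theta^*\|_1\le s$. By (A.3) and Lemma A.2,

$$\max_{i,i'}\|\hat v_{ii'}-v_{ii'}\|_\infty\lesssim\rho_0,\qquad\|V(\theta^*)-V\|_\infty\lesssim s\rho_0\le s\delta.\tag{A.10}$$

Hence $J(\hat\theta)\le J(\theta^*)\lesssim s$. Put $\gamma=\hat\theta-\theta^*$ and $U=V(\gamma)=\hat V-V(\theta^*)$. Both terms of $J$ are nonnegative, so

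$$\|\gamma\|_1\le R:=Cs,\qquad\max_{\hat\sigma\in\hat{\mathcal Q}}|\langle\hat\sigma,U\rangle|\lesssim s\delta.\tag{A.11}$$

Now take $L=\ell$ and $D=d/\kappa$. These satisfy (3), and $\|y/d\|_*\le\|y\|_\infty$ for every $y$. Let $\mathcal Q=\{v_{ii'}/d\}$. This list has $n^2\le e^{2L}$ members, each depending on two units. By (A.10), Lemma 1 applies to the queries $\hat v_{ii'}/d$. Then (A.11) gives

$$\frac1d\|U\|_2^2=\sum_{i,i'}\gamma_{ii'}\langle\hat v_{ii'}/d,U\rangle\lesssim s^2\delta.$$

The result follows from (A.10) and $\delta\le1$. ∎

### A.3 Proof of Theorem 2

Take $L=\ell^3/\delta^2$ and $D=\ell^3/\delta^4$, which satisfy (3). Let $\mathcal Q$ be defined like $\hat{\mathcal Q}_\delta$, with $v$ in place of $\hat v$. It has at most $(3n^2)^m\le e^{CL}$ members, each depending on at most $2m\le CL$ units.

We check the remaining conditions of Lemma 1. Before normalization, the weights defining $\mathsf S(y)$ lie in $(0,1]$, and at least $k$ of them equal one. Therefore $\|\mathsf S(y)\|_2^2\le1/k\le1/(\kappa D)$, and so $\|\mathsf S(y)\|_*\le1$.

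If $\|\hat y-y\|_\infty\le\eta$, then $\mathsf S(\hat y)_j/\mathsf S(y)_j$ lies between $e^{-4\beta\eta}$ and $e^{4\beta\eta}$. For corresponding members of the two lists, (A.10) permits $\eta\lesssim\rho_0$. Since $\beta\rho_0=\rho\le1$, we obtain $\|\mathsf S(\hat y)-\mathsf S(y)\|_*\lesssim\rho$. Thus Lemma 1 applies, and (A.10) and (A.11) hold.

We next find a query that concentrates on the largest coordinates of $U$, using Maurey's sampling argument (Pisier, 1981). By (A.11), $U/R$ is a convex combination of zero and the vectors $\pm\hat v_{ii'}$, whose coordinates lie in $[-2,2]$. Let $\hat y$ be the average of $m$ independent draws from this combination. By Hoeffding's inequality, the chance that $\|\hat y-U/R\|_\infty>2\delta$ is at most $2de^{-m\delta^2/2}<1$. Hence there is a $\hat y$ such that

$$\mathsf S(\hat y)\in\hat{\mathcal Q}_\delta\qquad\text{and}\qquad\|\hat y-U/R\|_\infty\le2\delta.$$

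For $t\ge\delta$, we have $te^{-\beta t}\le\delta e^{-\ell}\le\delta/d$. Separating the coordinates according to whether $\hat y_{(k)}-\hat y_j$ exceeds $\delta$, we find that

$$\hat y_{(k)}-\langle\mathsf S(\hat y),\hat y\rangle\le\sum_j\mathsf S(\hat y)_j\,(\hat y_{(k)}-\hat y_j)_+\le2\delta.$$

Consequently $U_{(k)}\le\langle\mathsf S(\hat y),U\rangle+6R\delta\le Cs\delta$. The same argument applies to $-U$. At most $2(k-1)\le2\kappa\ell^3/\delta^4$ coordinates of $U$ therefore exceed $Cs\delta$ in absolute value. The result follows from (A.10). ∎

### A.4 Proof of Theorem 3

We use the following bound from Stein's method (Ross, 2011, Section 3.2). Let $X_1,\dots,X_n$ be centered variables that satisfy Assumption 1, and let $\varsigma^2=\operatorname{Var}(\sum_iX_i)$. The Wasserstein distance between $\sum_iX_i/\varsigma$ and a standard normal variable is at most a universal constant times

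$$s^2\varsigma^{-3}\sum_i\mathbb E|X_i|^3+s^{3/2}\varsigma^{-2}\Big(\sum_i\mathbb EX_i^4\Big)^{1/2}.$$

In Part (i), take $\mathcal J=\{1,\dots,d\}$. In both parts, write $M=M(\mathcal J)\ge1$ and take $L,D$ from the corresponding proof above.

For $X_i=W_i\varepsilon_{ij}$ and $j\in\mathcal J$, the displayed bound is $O(M^{3/2}\sqrt{s/n})$. By (3), this is $O(M^{3/2}\delta/L)$. It tends to zero in Part (i) because $M^2\delta\to0$. It tends to zero in Part (ii) because $\delta/L\le\delta^3$ and $M\delta\to0$. Next,

$$\frac{\sqrt n\,\hat q\,(\hat\tau_j-\tau_j)}{\sqrt{V_j}}=\frac{\sum_iW_i\varepsilon_{ij}}{\sqrt{nV_j}}-\frac{\sqrt n\,\bar W\bar\varepsilon_j}{\sqrt{V_j}}.$$

On $\mathcal E$, the last term is $O(\sqrt M\,\ell\sqrt{s/n})=O(M\delta)=o(1)$. The left side is therefore asymptotically standard normal, uniformly over $j\in\mathcal J$. For each fixed $\eta\in(0,1/2)$, it follows that

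$$e_j\le C\eta+P\{|\hat V_j/V_j-1|>\eta\}+o(1)\tag{A.12}$$

uniformly over $j\in\mathcal J$.

**Part (i).** By Theorem 1 and Markov's inequality, the average over $j$ of the probability in (A.12) is at most $CM^2\delta/\eta^2+C/(nd)\to0$. Let $\eta\to0$.

**Part (ii).** Eventually $CM\delta\le\eta$. By Theorem 2, the sum over $\mathcal J$ of the probabilities in (A.12) is then at most $2\kappa\ell^3/\delta^4+C/n=o(|\mathcal J|)$. Let $\eta\to0$ to obtain the first claim.

The event $\{\tau_j\in I_j\}$ depends only on $(Z_1,\dots,Z_n)$. Permuting the outcomes leaves $J$, and hence $\hat\theta$, unchanged, so it permutes these events. Under the stated invariance, $e_j$ is therefore constant on $\mathcal J$. ∎

### A.5 Proof of Theorem 4

Notation introduced in this subsection is local to it. Set $\alpha=\tau=0$.

Let $\mathbb H$ be a finite product of copies of the group $\{-1,1\}$, and let $\nu$ be a law on $\mathbb H$. For each character $\chi$, write $\hat\nu(\chi)=\int\chi\,d\nu$. Put $r=\lfloor s/2\rfloor$ and $N=\lfloor n/(2r)\rfloor$. Draw $X_1,\dots,X_N$ uniformly from $\mathbb H$ and $\Xi_1,\dots,\Xi_N$ from $\nu$, all independently, and set $X_a'=X_a\Xi_a$. Given a permutation $\pi$, form the list

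$$X_1,\dots,X_N,X'_{\pi(1)},\dots,X'_{\pi(N)}.$$

Assign each entry to its own fixed block of $r$ units. Give any remaining units independent uniform elements of $\mathbb H$. A unit's treatment and errors will be characters evaluated at its element, or else independent fair signs.

For each fixed $\pi$, Assumption 1 holds. If $W_i\varepsilon_{ij}$ is given by a nontrivial character $\phi_j$, then

$$V_j=\frac{2Nr^2}n\{1+\hat\nu(\phi_j)\}+\frac{n-2Nr}n,\qquad\frac{2Nr^2}n\ge\frac s6.\tag{A.13}$$

In particular, $V$ does not depend on $\pi$. We may therefore bound worst-case error probabilities from below by averaging over a uniform $\pi$. Let $Q_\nu$ be the resulting law of the list, and let $Q_0$ be the uniform law.

The next calculation is known from the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). We include it for completeness. If $|\hat\nu(\chi)|<1$ for every nontrivial $\chi$, then

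$$\int\Big(\frac{dQ_\nu}{dQ_0}\Big)^2dQ_0\le\prod_{\chi\ne1}\frac1{1-\hat\nu(\chi)^2}.\tag{A.14}$$

Indeed, the likelihood ratio is the average over $\pi$ of $\prod_af(x_ax'_{\pi(a)})$, where $f=\sum_\chi\hat\nu(\chi)\chi$. By orthogonality of characters, its second moment is the average, over a uniform permutation, of the product over its cycles $O$ of $\sum_\chi\hat\nu(\chi)^{2|O|}$. By the cycle index formula, this is the coefficient of $y^N$ in $\prod_\chi(1-y\hat\nu(\chi)^2)^{-1}$. The trivial character contributes the factor $(1-y)^{-1}$. The coefficient is thus a partial sum of the nonnegative coefficients of the remaining product, which proves (A.14).

**Part (i).** We embed a sparse estimation problem of the type studied by Donoho and Johnstone (1994). Let $m$ be the largest power of two not exceeding $x$. Let $\mathbb G$ be a product of sign groups with $m$ elements and characters $\chi_1,\dots,\chi_m$. Take $\mathbb H=\{-1,1\}^2\times\mathbb G$.

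A unit with element $(w,\zeta,y)$ has treatment $w$ and errors $\zeta\chi_j(y)$, each repeated $\lfloor\kappa\rfloor$ times. Its remaining errors are independent fair signs. Every unit's element is uniform, so Assumptions 2 and 3 and the eigenvalue bound hold.

Let $t=\lceil5\sqrt{m/\log m}\rceil$, and fix $t$ disjoint subsets of $\mathbb G$ of size $\lfloor m/t\rfloor$. A *codeword* specifies, for each $l\le t$, a sign $\eta_l$ and an element $g_l$ of the $l$th subset. It determines $\nu$ as follows. The first coordinate is a sign with mean $1/2$. Independently, the other two coordinates are uniform with probability $1/2$, and otherwise equal $(\eta_l,g_l)$ for a uniform $l$. For fixed $\pi$, the treatments are then independent of the errors, and

$$\hat\nu(\phi_j)=\frac{S_j}{4t},\qquad\text{where}\quad S_j=\sum_{l=1}^t\eta_l\chi_j(g_l).$$

Every nontrivial Fourier coefficient is at most $1/2$ in absolute value. Parseval's identity gives

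$$\sum_{\chi\ne1}\hat\nu(\chi)^2\le\frac54\Big(1+\frac m{2t}\Big)-1\le\frac mt.$$

By (A.14) and Jensen's inequality, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q_\nu\,\|\,Q_0)\le\frac{2m}t\le\frac2{25}\,t\log m.\tag{A.15}$$

We now choose well-separated codewords. There are $A^t$ codewords, where $A=2\lfloor m/t\rfloor\ge\sqrt m$ if $x_0$ is large. For a uniform codeword, $\mathbb ES_j^4\le3t^2$. At least half of the codewords therefore satisfy $m^{-1}\sum_jS_j^4\le6t^2$.

Each codeword differs in fewer than $t/2$ positions from at most $2^tA^{t/2}$ codewords. Greedy selection thus gives a family $\mathcal C$ whose members satisfy the fourth-moment bound and differ pairwise in at least $t/2$ positions, with

$$\log|\mathcal C|\ge\frac t2\log A-(t+1)\log2\ge\frac t5\log m.$$

For two members of $\mathcal C$, Parseval's identity gives $m^{-1}\sum_j(S_j-S_j')^2\ge t$, while $m^{-1}\sum_j(S_j-S_j')^4\le96t^2$. By the Paley–Zygmund inequality, $(S_j-S_j')^2\ge t/2$ for at least $m/384$ indices. By (A.13), the two variance vectors differ by at least $s/(34\sqrt t)$ on at least $\lfloor\kappa\rfloor m/384$ outcomes.

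It follows that an estimate identifies the codeword whenever fewer than $\lfloor\kappa\rfloor m/768$ of its errors reach $s/(68\sqrt t)$. By Fano's inequality and (A.15), any rule misidentifies a uniform member of $\mathcal C$ with probability at least

$$1-\frac{(2/25)\,t\log m+\log2}{(t/5)\log m}\ge\frac12$$

if $x_0$ is large. Since $t^{-1/2}$ is of order $(\log x/x)^{1/4}$ and $\lfloor\kappa\rfloor m\ge\kappa x/4$, the claim follows.

**Part (ii).** Take $\mathbb H=\{-1,1\}^2$. A unit with element $(w,\zeta)$ has treatment $w$ and $j$th error $\zeta$. All other errors are independent fair signs. Compare the uniform $\nu$, which yields $Q_0$, with the law of two independent signs of mean $1/2$.

By (A.14), the chi-square divergence is at most $(4/3)^2(16/15)-1<1$, so the total variation distance is at most $1/2$. By (A.13), the two values of $V_j$ differ by at least $s/24$. Under one of the two laws, the error therefore reaches $s/48$ with probability at least $1/4$. ∎

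## Appendix B. Proofs for Auxiliary Lemmas

### B.1 Moment Inequalities and Thinning

In this appendix, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, where $|X|$ is the operator norm if $X$ is a matrix. Markov's inequality gives $P\{|X|>e\|X\|_p\}\le e^{-p}$. We use two published inequalities, whose constants are universal.

*Bernstein's inequality.* Let $X_i$ be independent, centered, symmetric random matrices of dimension $d'$, with $|X_i|\le R$. For $p\ge\max\{2,\log d'\}$,

$$\Big\|\sum_iX_i\Big\|_p\lesssim\sqrt p\,\Big|\sum_i\mathbb EX_i^2\Big|^{1/2}+pR.\tag{B.1}$$

This is the integrated form of Tropp (2012, Theorem 1.4). The case $d'=1$ covers real variables.

*The Giné–Latała–Zinn inequality.* Let $\xi_i$ be independent. For $i\ne i'$, let $f_{ii'}$ be *canonical*, meaning that $\mathbb Ef_{ii'}(x,\xi_{i'})=\mathbb Ef_{ii'}(\xi_i,x')=0$ for all $x,x'$. Suppose that $|f_{ii'}|\le K_4$ and $\sum_{i\ne i'}\mathbb Ef_{ii'}^2\le K_1^2$. Suppose also that

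$$\sup_{i,x}\sum_{i'}\mathbb E|f_{ii'}(x,\xi_{i'})|\le K_2,\qquad\sup_{i,x}\sum_{i'}\mathbb Ef_{ii'}(x,\xi_{i'})^2\le K_3^2,$$

and that the same two bounds hold with the roles of the arguments reversed. For $p\ge2$,

$$\Big\|\sum_{i\ne i'}f_{ii'}(\xi_i,\xi_{i'})\Big\|_p\lesssim p^{1/2}K_1+pK_2+p^{3/2}K_3+p^2K_4.\tag{B.2}$$

This is Giné, Latała and Zinn (2000, Theorem 3.2), combined with decoupling (de la Peña and Giné, 1999, Theorem 3.1.1). We have bounded the $L^2$ operator norm in their statement by $K_2$, using Schur's test.

The next lemma transfers both inequalities to dependent units. It extends to pairs the device of covering a dependency graph by independent sets (Janson, 2004).

**Lemma B.1 (Thinning).** *Suppose that Assumption 1 holds. Let $Z_i^*\sim P_i$ and $b_i\sim\mathrm{Bernoulli}(1/(2s))$ be mutually independent. There are constants $\pi_i\ge1/(4s)$ and $\pi_{ii'}\ge1/(16s^2)$ such that, for all centered $f_i$, canonical $f_{ii'}$, and $p\ge1$,*

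$$\Big\|\sum_if_i(Z_i)\Big\|_p\le\Big\|\sum_i\frac{b_i}{\pi_i}f_i(Z_i^*)\Big\|_p,\qquad\Big\|\sum_{i\not\sim i'}f_{ii'}(Z_i,Z_{i'})\Big\|_p\le\Big\|\sum_{i\not\sim i'}\frac{b_ib_{i'}}{\pi_{ii'}}f_{ii'}(Z_i^*,Z_{i'}^*)\Big\|_p.$$

*Proof.* Draw $b$ independently of the data. Let $I$ contain unit $i$ if $b_i=1$ and $b_l=0$ for every other $l\sim i$. Put $\pi_i=P\{i\in I\}$ and, for unrelated units, $\pi_{ii'}=P\{i,i'\in I\}$. The lower bounds follow from $(1-1/(2s))^{s-1}\ge1/2$.

The sum over unrelated pairs is the conditional expectation, given the data, of $\sum_{i\ne i'\in I}f_{ii'}(Z_i,Z_{i'})/\pi_{ii'}$. No two members of $I$ are related. Given $b$, we may therefore replace $(Z_i)_{i\in I}$ by $(Z_i^*)_{i\in I}$ without changing the law of this sum.

The resulting sum is the conditional expectation of the sum on the right side of the lemma, given $b$ and $(Z_i^*)_{i\in I}$. This is because each term with an index outside $I$ has conditional mean zero. Two applications of Jensen's inequality prove the second bound. The first follows by the same argument. ∎

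### B.2 Proof of Lemma A.1

Let $\mathcal A^+$ be the set of units related to a member of $\mathcal A$, so that $|\mathcal A^+|\le KsL$. The units outside $\mathcal A^+$ are jointly independent of $(Z_i)_{i\in\mathcal A}$. For terms that involve only those units, we condition on $(Z_i)_{i\in\mathcal A}$ and treat $f$ and $h$ as fixed. We take $p$ to be a sufficiently large multiple of $KL$.

**Part (i).** Write $\mathbb P_nf-\bar Pf=n^{-1}\sum_i\{f(Z_i)-P_if\}$. The units in $\mathcal A^+$ contribute $O(sL/n)=O(\rho^2)$. For the others, Lemma B.1 gives independent summands that are bounded by $O(s)$ and have total variance $O(snv^2)$. By (B.1), their contribution has $p$-norm $O((\sqrt{Lsn}\,v+Ls)/n)=O(\rho v+\rho^2)$.

**Part (ii).** Define

$$\bar h(x,x')=h(x,x')-\bar Ph(x,\cdot)-\bar Ph(\cdot,x')+(\bar P\otimes\bar P)h.$$

Then $|\bar h-h|\lesssim v/\sqrt L$, so $\bar h$ satisfies (A.2) with a larger constant. Since $\sum_i\tilde W_i=0$,

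$$\sum_{i,i'}\tilde W_i\tilde W_{i'}h(\varepsilon_i,\varepsilon_{i'})=S_{11}-2\bar WS_{10}+\bar W^2S_{00},\qquad S_{tt'}=\sum_{i,i'}W_i^{t}W_{i'}^{t'}\bar h(\varepsilon_i,\varepsilon_{i'}).$$

Fix $t,t'\in\{0,1\}$ and let $G(z,z')=w^t(w')^{t'}\bar h(x,x')$. This function integrates to zero under $\bar P$ in either argument. When the corresponding exponent is one, this follows from Assumption 2. When it is zero, it follows from the definition of $\bar h$. Hence $S_{tt'}=\sum_{i,i'}G^\circ_{ii'}(Z_i,Z_{i'})$. We claim that

$$\Big|\sum_{i\not\sim i'}G^\circ_{ii'}(Z_i,Z_{i'})\Big|\lesssim ns\sqrt L\,v.\tag{B.3}$$

By (A.2) for both $\bar P$ and $\mathbb P_n$, every row and column of the array $|G^\circ_{ii'}(Z_i,Z_{i'})|$ sums to $O(nv/\sqrt L)$. Terms with an index in $\mathcal A^+$ therefore contribute $O(ns\sqrt L\,v)$.

For the remaining terms, apply Lemma B.1 and then (B.2), with $\xi_i=(b_i,Z_i^*)$ and the kernels $b_ib_{i'}G^\circ_{ii'}/\pi_{ii'}$. Jensen's inequality and (A.2) for $\bar P$ give, uniformly in $i$ and $z$,

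$$\sum_{i'}P_{i'}|G^\circ_{ii'}(z,\cdot)|\lesssim\frac{nv}{\sqrt L},\qquad\sum_{i'}P_{i'}G^\circ_{ii'}(z,\cdot)^2\lesssim nv^2.$$

The same bounds hold in the other argument. Since $\mathbb Eb_i=1/(2s)$ and $1/\pi_{ii'}\le16s^2$, we may take

$$K_1\lesssim snv,\qquad K_2\lesssim snv/\sqrt L,\qquad K_3\lesssim s^{3/2}n^{1/2}v,\qquad K_4\lesssim s^2.$$

The right side of (B.2) is then at most a constant times $ns\sqrt L\,(v+\sqrt L\,\rho v+\sqrt L\,\rho^2)$. Because $\rho\le v\le L^{-1/2}$, this proves (B.3).

Related pairs contribute $O(ns)$ to each $S_{tt'}$, and $\sqrt L\,v\le1$. Thus $S_{10}$ and $S_{00}$ are $O(ns)$. Part (i) gives $|\bar W|\lesssim\rho\le v$, so the terms involving $\bar W$ are $O(nsv)$. Replacing $\bar h$ by $h$ in the related pairs of $S_{11}$ also costs $O(nsv)$. Dividing by $n$ completes the proof. ∎

### B.3 Proof of Lemma A.2

The bounds on $\bar W$, $\hat q$, $\bar\varepsilon$ and $\mathbb P_nW\varepsilon$ follow from Lemma A.1(i), with $L=\ell$ and $v=1$, and a union bound over coordinates.

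For the operator norm, apply Lemma B.1 to the matrices $\varepsilon_i\varepsilon_i^\top-\mathbb E\varepsilon_i\varepsilon_i^\top$. The resulting summands have norm $O(sd)$. Since $(\varepsilon\varepsilon^\top)^2\preceq d\,\varepsilon\varepsilon^\top$, the sum of their second moments has norm $O(sdn\kappa)$. Apply (B.1) with $p$ a multiple of $\ell$. With probability at least $1-1/(nd)$,

$$\|(\mathbb P_n-\bar P)\varepsilon\varepsilon^\top\|_{\rm op}\lesssim\sqrt{\kappa sd\ell/n}+sd\ell/n\le2\kappa,$$

where the last step uses Assumption 4.

Finally, $\mathbb E\tilde V=V$ by Assumptions 1 and 2. The quantity $n\tilde V_j$ is a sum of at most $ns$ variables bounded by one, indexed by related pairs. Call two such pairs related if a member of one is related to a member of the other. These variables then satisfy Assumption 1 with $4s^2$ in place of $s$. Lemma B.1, (B.1) and a union bound over $j$ give

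$$\|\tilde V-V\|_\infty\lesssim\frac{\sqrt{s^2\ell\cdot ns}+s^2\ell}n=s\rho_0+s\rho_0^2\le2s\rho_0$$

with probability at least $1-1/(nd)$. ∎
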